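\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\disc}{disc}

\title{Admissible parameters for the Tikhonov-Mann iteration:\\ Hilbert versus CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We ask whether parameters that make the Tikhonov-Mann iteration converge in all Hilbert spaces also make it converge in all complete CAT(0) spaces. They need not. For $\beta_n=1-\frac1{n+1}$ and a suitable $(\lambda_n)$, the iteration converges in Hilbert spaces, with a polynomial rate of $T$-asymptotic regularity, but it is not $T$-asymptotically regular for an isometry of a two-dimensional CAT(0) space. The answer becomes positive if $\liminf\lambda_n>0$ and $(1-\beta_n)$ is within a bounded factor of a nonsummable null sequence of bounded variation. We show that this factor cannot be allowed to tend to infinity, however slowly.\\

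\noindent {\em Keywords:} Tikhonov-Mann iteration; Halpern iteration; CAT(0) spaces; Asymptotic regularity; Sidon sets.\\

\noindent {\it Mathematics Subject Classification 2020}: 47J25, 47H09, 53C23.
\end{abstract}

\section{Introduction}

Let $C$ be a closed convex subset of a Hadamard space, that is, of a complete CAT(0) space, and let $T:C\to C$ be a nonexpansive mapping whose fixed point set $Fix(T)$ is nonempty. Given $x_0,u\in C$ and sequences $(\beta_n)$, $(\lambda_n)$ in $[0,1]$, the \emph{Tikhonov-Mann iteration} is
\begin{equation}\label{TM}
u_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n,
\end{equation}
where convex combinations are taken along geodesics. Cheval and Leu\c stean \cite{CL} defined it, in all $W$-hyperbolic spaces, as a geodesic version of a Hilbert space scheme studied by Bo\c t, Csetnek and Meier \cite{BCM}. When $\lambda_n=1$, the sequence $(u_n)$ is the Halpern iteration \cite{Hal}.

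Call the pair $(\beta_n),(\lambda_n)$ \emph{Hadamard-admissible} if, for all $C,T,x_0,u$ as above, $(x_n)$ converges to the fixed point nearest to $u$. Call it \emph{Hilbert-admissible} if this holds whenever $C$ is a closed convex subset of a Hilbert space. The usual hypotheses, numbered as in \cite{CL}, are
\begin{align*}
(C1)\quad&\sum_{n=0}^\infty(1-\beta_n)=\infty, & (C3)\quad&\sum_{n=0}^\infty|\beta_{n+1}-\beta_n|<\infty,\\
(C4)\quad&\sum_{n=0}^\infty|\lambda_{n+1}-\lambda_n|<\infty, & (C5)\quad&\lim_{n\to\infty}\beta_n=1,\\
(C6)\quad&\liminf_{n\to\infty}\lambda_n>0.
\end{align*}
They were used in \cite{BCM} for Hilbert spaces. By \cite{CL}, the very same conditions give \emph{$T$-asymptotic regularity}, $d(x_n,Tx_n)\to0$, in $W$-hyperbolic spaces. Cheval, Kohlenbach and Leu\c stean, building on \cite{CP}, showed that strong convergence carries over as well.

\begin{theorem}\cite{CKL}\label{thm-known}
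Every pair satisfying (C1) and (C3)--(C6) is Hadamard-admissible.
\end{theorem}

Thus, leaving the linear setting has so far cost nothing in terms of the parameters. It is natural to ask whether this is a general principle:
\begin{center}
\emph{Is every Hilbert-admissible pair Hadamard-admissible?}
\end{center}
We have not found this question in the literature. Our answer has two parts.
\begin{enumerate}
\item The principle is false. It fails for the sequence $\beta_n=1-\frac1{n+1}$ of \cite{CL}, and it fails for $\lambda_n=1$. In both cases even $T$-asymptotic regularity is lost (Theorems~\ref{thm-sidon} and \ref{thm-sharp}).
\item The principle is true under (C1), (C5), (C6) if (C3) holds up to a bounded factor (Theorem~\ref{thm-transfer}). No unbounded factor is allowed (Corollary~\ref{cor-threshold}).
\end{enumerate}

For the counterexamples we concentrate the pull towards $u$ on a sparse set of times with small exponential sums and few additive relations. The first property gives convergence in Hilbert spaces. The second lets us build a CAT(0) cone in which all the pulls point in roughly the same direction. The positive result rests on an ergodic inequality for weighted orbits in arbitrary Hadamard spaces.

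\section{CAT(0) spaces}

We refer to \cite{BH} for CAT($\kappa$) spaces. Let $X$ be a Hadamard space. We call a continuous function $f:X\to[0,\infty)$ \emph{strongly convex} if
\begin{equation}\label{sc}
f((1-t)x+ty)\le(1-t)f(x)+tf(y)-t(1-t)d^2(x,y)
\end{equation}
for all $x,y\in X$ and $t\in[0,1]$. The functions $d^2(\cdot,z)$ are strongly convex. A strongly convex $f$ has a unique minimizer $c(f)$ (see \cite{Stu}), and \eqref{sc} with $y=c(f)$ and $t\to1$ gives
\begin{equation}\label{growth}
f(x)\ge\min f+d^2(x,c(f)).
\end{equation}

Let $T:X\to X$ be nonexpansive with $Fix(T)\neq\emptyset$, and let $u\in X$. The set $Fix(T)$ is closed and convex. We denote by $p$ its point nearest to $u$ and put
\[
\gamma(x)=d^2(u,p)-d^2(u,x).
\]

\begin{lemma}\label{lem-convex}
Let $f,f'$ be strongly convex.
\begin{enumerate}
\item\label{cv1} If $f'\circ T\le f$, then $d^2(Tc(f),c(f'))\le\min f-\min f'$.
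\item\label{cv2} If $f\circ T\le f$, then $f(u)\ge d^2(u,p)$.
\item\label{cv3} If $X$ is bounded, then for every $\eps>0$ there is $\theta>0$ such that $d(x,Tx)\le\theta$ implies $\gamma(x)\le\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
\eqref{cv1} By \eqref{growth}, $\min f'+d^2(Tc(f),c(f'))\le f'(Tc(f))\le\min f$.

\eqref{cv2} By \eqref{cv1}, $c(f)\in Fix(T)$. Hence $f(u)\ge d^2(u,c(f))\ge d^2(u,p)$.

\eqref{cv3} Otherwise there are $y_j$ with $d(y_j,Ty_j)\to0$ and $\gamma(y_j)>\eps$. The limit $f$ of $d^2(\cdot,y_j)$ along a free ultrafilter is strongly convex and satisfies $f\circ T\le f$ and $f(u)\le d^2(u,p)-\eps$, contrary to \eqref{cv2}.
\end{proof}

The \emph{Euclidean cone} over a metric space $Y$ consists of the points $ry$, with $r\ge0$ and $y\in Y$, where all points $0y$ are identified to an apex $o$. Its metric is given by
\[
d^2(ry,r'y')=r^2+r'^2-2rr'\cos\min\{\pi,d_Y(y,y')\}.
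\]
If $Y$ is a complete CAT(1) space, the cone is a Hadamard space, by Berestovskii's theorem \cite[I.5.9, II.3.14]{BH}. An isometry $\tau$ of $Y$ induces the isometry $T(ry)=r\tau(y)$ of the cone. If $\tau$ moves every point by at least $\alpha\in(0,\pi]$, then
\begin{equation}\label{displ}
d(x,Tx)\ge2\sin(\alpha/2)\,d(x,o)\ \text{ for all }x,\qquad Fix(T)=\{o\}.
\end{equation}

We use two kinds of complete CAT(1) spaces. The first are the graphs with edges of equal length and no cycle shorter than $2\pi$ \cite[II.1.15]{BH}. We truncate their path metric at $\pi$, so they need not be connected. The second are flat tori.

\begin{lemma}\label{lem-torus}
Let $\Lambda$ be an additive subgroup of a Hilbert space $E$ whose nonzero elements have norm at least $2\pi$. Then $E/\Lambda$ is a complete CAT(1) space, and the projection $E\to E/\Lambda$ preserves distances not exceeding $\pi$.
\end{lemma}
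\begin{proof}
As $\Lambda$ is closed, the quotient metric is complete. If $\norm v\le\pi$ and $l\in\Lambda\setminus\{0\}$, then $\norm{v+l}\ge\pi\ge\norm v$, which proves the last claim. Hence the projection is a locally isometric covering, and points at distance less than $\pi$ are joined by geodesics.

A geodesic triangle of perimeter less than $2\pi$ lifts to a path made of three segments. Its endpoints differ by an element of $\Lambda$ of norm less than $2\pi$, so they coincide. The lift is thus a Euclidean triangle with the same side lengths. It satisfies the CAT(1) inequality, and the projection does not increase distances.
\end{proof}

\section{The Tikhonov-Mann iteration}\label{sec-TM}

Let $(x_n)$ be given by \eqref{TM} and let $M=\max\{d(x_0,p),d(u,p)\}$. The closed ball of radius $M$ about $p$ in $C$ is convex, $T$-invariant, and contains $x_0$ and $u$. The case $M=0$ is trivial. Otherwise, restricting to this ball and dividing the metric by $2M$, we may assume in all convergence proofs that
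\begin{equation}\label{normal}
X=C\quad\text{and}\quad\operatorname{diam}(X)\le1.
\end{equation}
We write
\[
a_n=1-\beta_n,\qquad e_n=1-\lambda_n,\qquad s_n=d^2(x_n,p),\qquad\rho_n=d(x_n,Tx_n).
\]
For a finite interval $I$ of integers, $a(I)$ stands for $\sum_{n\in I}a_n$, and similarly for other sequences.

\begin{lemma}
Under \eqref{normal}, the following hold for all $n\ge m\ge0$:
\begin{align}
\rho_{n+1}&\le d(u_n,Tu_n)\le\rho_n+2a_n,\label{rho}\\
s_{n+1}&\le(1-a_n)s_n+a_n(\gamma(x_n)+a_n)-\lambda_ne_n\rho_{n+1}^2,\label{s1}\\
s_{n+1}&\le s_n+a_n,\label{s2}\\
d(x_n,T^{n-m}x_m)&\le a([m,n))+e([m,n)).\label{shadow}
\end{align}
\end{lemma}
\begin{proof}
We have $\rho_{n+1}\le d(x_{n+1},Tu_n)+d(u_n,x_{n+1})=d(u_n,Tu_n)$ and $d(u_n,x_n)\le a_n$. This gives \eqref{rho}. By \eqref{sc},
\begin{align*}
s_{n+1}&\le d^2(u_n,p)-\lambda_ne_nd^2(u_n,Tu_n),\\
d^2(u_n,p)&\le a_nd^2(u,p)+(1-a_n)s_n-a_n(1-a_n)d^2(u,x_n),
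\end{align*}
whence \eqref{s1} and \eqref{s2}. Finally, \eqref{shadow} follows by induction from $d(x_{n+1},Tx_n)\le e_n+a_n$.
\end{proof}

We use Xu's lemma \cite[Lemma~2.5]{Xu} in the following form.

\begin{lemma}\label{lem-xu}
Let $t_n,c_n\ge0$, $\alpha_n\in[0,1]$ and $\sigma_n\in\mathbb R$ satisfy $\sum\alpha_n=\infty$, $\sum c_n<\infty$ and $t_{n+1}\le(1-\alpha_n)t_n+\alpha_n\sigma_n+c_n$. Then $\limsup t_n\le\max\{0,\limsup\sigma_n\}$.
\end{lemma}

Combining it with \eqref{s1} and Lemma~\ref{lem-convex}.\eqref{cv3}, we get a standard fact.

\begin{lemma}\label{lem-ar}
If (C1), (C5) hold and $\rho_n\to0$, then $x_n\to p$.
\end{lemma}

\section{Main theorems}

Our first theorem answers the question in the negative.

\begin{theorem}\label{thm-sidon}
Let $\beta_n=1-\frac1{n+1}$. There is a sequence $(\lambda_n)$ in $\{0,1\}$ with the following properties.
\begin{enumerate}
\item The pair is Hilbert-admissible. Moreover, there is an absolute constant $K$ such that, in Hilbert spaces, $\norm{x_n-Tx_n}\le KMn^{-1/360}$ for all $n\ge1$.
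\item There are a two-dimensional Hadamard space, an isometry $T$ with $Fix(T)=\{o\}$ and a point $u$ with $d(u,o)=1$ such that, for every $x_0$,
\[
\liminf_{n\to\infty}d(x_n,Tx_n)\ge\liminf_{n\to\infty}d(x_n,o)\ge\frac12.
\]
\end{enumerate}
\end{theorem}

For the positive result we consider two further conditions:
\begin{itemize}
\item[$(C3^*)$] There are $\kappa\ge1$ and a sequence $(b_n)$ such that $a_n\le b_n\le\kappa a_n$ for all $n$ and $\sum|b_{n+1}-b_n|<\infty$.
\item[$(E)$] For every complex $z\ne1$ with $|z|=1$, the sums $\sum_{n\in I}a_nz^n$ tend to $0$ as $\min I\to\infty$, where $I$ ranges over the intervals with $a(I)+e(I)\le1$.
\end{itemize}
Under (C5), condition $(C3^*)$ holds whenever $(1-\beta_n)$ is comparable to a monotone sequence.

\begin{theorem}\label{thm-transfer}
Assume (C1), $(C3^*)$, (C5) and (C6). The following are equivalent:
\begin{enumerate}
\item\label{t1} The pair is Hadamard-admissible.
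\item\label{t2} The pair is Hilbert-admissible.
\item\label{t3} Condition $(E)$ holds.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm-sidon}, (C6) cannot be omitted. The next theorem shows that the constant $\kappa$ cannot be replaced by any sequence tending to infinity.

\begin{theorem}\label{thm-sharp}
Let $\lambda_n=1$, and let $\omega_n\ge1$ with $\omega_n\to\infty$. There is a sequence $(\beta_n)$ in $[0,1]$ satisfying (C5) and
\begin{equation}\label{band}
\frac1{n+1}\le1-\beta_n\le\frac{\omega_n}{n+1}\qquad(n\in\N),
\end{equation}
with the following properties.
\begin{enumerate}
\item The pair is Hilbert-admissible. Moreover, in Hilbert spaces, $\norm{x_n-Tx_n}\le M\eps_n$, where $\eps_n\to0$ depends only on $(\beta_n)$.
\item There are a Hadamard space, an isometry $T$ with $Fix(T)=\{o\}$ and a point $u$ with $d(u,o)=1$ such that, for $x_0=u$, a subsequence of $(x_n)$ converges to $u$ and $\limsup d(x_n,Tx_n)=2$.
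\end{enumerate}
\end{theorem}

The value $2=2M$ is the largest one possible. Theorems~\ref{thm-transfer} and \ref{thm-sharp} together give an exact threshold.

\begin{corollary}\label{cor-threshold}
Let $(\omega_n)$ be a nondecreasing sequence in $[1,\infty)$. Hilbert-admissibility implies Hadamard-admissibility for all pairs satisfying (C5), (C6) and \eqref{band} if and only if $(\omega_n)$ is bounded.
\end{corollary}
\begin{proof}
If $\omega_n\le\kappa$, then (C1) holds, and so does $(C3^*)$ with $b_n=\frac\kappa{n+1}$. Apply Theorem~\ref{thm-transfer}. If $(\omega_n)$ is unbounded, apply Theorem~\ref{thm-sharp}.
\end{proof}

Let us compare these results with earlier work. For the Halpern iteration, Wittmann \cite{Wit} proved convergence in Hilbert spaces under (C1), (C3), (C5), and Xu \cite{Xu} replaced (C3) by $a_{n+1}/a_n\to1$. Suzuki \cite{Suz} showed that (C1) and (C5) suffice for constant $\lambda_n=\lambda\in(0,1)$. Saejung \cite{Sae} extended these results to Hadamard spaces. Quantitative versions and further extensions are given in \cite{CKL,DP}. As far as we know, no parameters separating Hilbert spaces from Hadamard spaces were known.

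Summation by parts shows that (C3) and (C5) imply $(E)$. Hence Theorem~\ref{thm-transfer} contains Theorem~\ref{thm-known}, without (C4). It also covers irregular sequences such as
\[
1-\beta_n=\frac{2+\cos(n^2)}{3(n+1)},
\]
with any $(\lambda_n)$ satisfying (C6). Here $(E)$ follows by partial summation from Weyl's theorem, which gives $\sum_{n\le N}\exp(\pm in^2)z^n=o(N)$. Our proof of Theorem~\ref{thm-transfer} uses compactness and provides no rates. We do not characterize the Hadamard-admissible pairs that violate $(C3^*)$ or (C6).

Several ingredients come from elsewhere. Conditions like $(E)$ are classical in the linear mean ergodic theorem \cite{BE}, and so is the random construction of sparse sets with small exponential sums \cite{Bou}. Cones over graphs without short cycles were used by Gromov and Kondo to separate linear from nonlinear spectral gaps; see \cite{Kon,MN}. Quotients of Hilbert space by discrete subgroups appear as exotic groups in the work of Banaszczyk \cite{Ban}. The compact group in Proposition~\ref{prop-ergodic} is modelled on the theory of precompact nonexpansive orbits \cite{DS,KP}, although our orbits need not be precompact. Inequality \eqref{zar} below is Zarantonello's inequality \cite{Zar}, familiar from proofs of Baillon's ergodic theorem.

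\section{Proofs of the main theorems}

We begin with the tools for the two counterexamples. All constants implied by $O(\cdot)$ are absolute. For a nonnegative sequence $a$ and an interval $I$ with $a(I)>0$, define
\[
\disc(a,I)=\max_{J}\,\max_{|z|=1}\left|\sum_{n\in J}\left(\frac{a_n}{a(I)}-\frac1{|I|}\right)z^n\right|,
\]
where $J$ ranges over the subintervals of $I$. This quantity does not change when $a$ and $I$ are translated together. By the triangle inequality,
\begin{align}
\disc(a+a',I)&\le\max\{\disc(a,I),\disc(a',I)\},\label{d1}\\
\disc(a,I)&\le\disc(a',I)+\frac2{a'(I)}\sum_{n\in I}|a_n-a'_n|.\label{d2}
\end{align}

\begin{lemma}\label{lem-random}
Let $q,\ell,h$ be positive integers, let $N=q\ell$, and let $F\subseteq\Z$ be finite and nonempty, with $4h|F|(2q+1)^h\le\ell$. There is a set $D\subseteq[0,N)$ of $q$ integers such that:
\begin{enumerate}
\item\label{r1} $\disc(1_D,[0,N))=O\big(\sqrt{(\ln N)/q}\big)$;
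\item\label{r2} no sum $\sum_{s\in D}c_ss$ with $c_s\in\Z$ and $0<\sum|c_s|\le h$ is congruent modulo $N$ to an element of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose one element from each block $[i\ell,(i+1)\ell)$, $0\le i<q$, uniformly and independently. There are at most $(2q+1)^h$ coefficient vectors in \eqref{r2}. A congruence $cs\equiv b\pmod N$ with $0<|c|\le h$ has at most $h$ solutions $s\in[0,N)$. Conditioning on all elements but one, we see that \eqref{r2} fails with probability at most $(2q+1)^h|F|h/\ell\le1/4$.

If $J$ is an interval made of blocks, the sum in the definition of $\disc$ equals $1/q$ times a sum of at most $q$ independent variables $z^s-\mathbb Ez^s$. By Hoeffding's inequality for the real and imaginary parts, its modulus exceeds $t=6\sqrt{(\ln N)/q}$ with probability at most $4\exp(-qt^2/4)=4N^{-9}$. So, with probability at least $1-4N^{-5}>1/2$, the modulus is at most $t$ for all such $J$ and all $z$ with $z^{N^2}=1$. The sums are $2N$-Lipschitz in $z$, so passing to arbitrary $z$ costs $O(1/N)$. Passing to arbitrary $J$ costs $O(1/q)$.
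\end{proof}

In the next three results, $C$ is a closed convex subset of a Hilbert space $H$. In their proofs we assume \eqref{normal} and translate $C$ so that $u=0$.

\begin{lemma}\label{lem-orbit}
Assume \eqref{normal}. Let $w$ be a probability measure on the integers in $[0,L)$, let $\eta=\max\{1/L,\disc(w,[0,L))\}$, and let $y_i=T^iy$ with $y\in C$. Then
\[
\Big|\sum_iw(i)\big(\norm{y_{i+1}-u}^2-\norm{y_i-u}^2\big)\Big|=O(\eta^{1/3}).
\]
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small. Let $\ell=\lceil\eta^{2/3}L\rceil\le2\eta^{2/3}L$. Let $w'$ be the normalized restriction of $w$ to $[\ell,L)$ and let $v$ be the uniform distribution on $[\ell,L)$. Since $w([0,\ell))=\ell/L+O(\eta)=O(\eta^{2/3})$, it suffices to prove the estimate for $w'$. Moreover,
\begin{equation}\label{fourier}
\max_{|z|=1}\Big|\sum_i(w'(i)-v(i))z^i\Big|=O(\eta).
\end{equation}
For $h\ge-\ell$, put
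\[
B(h)=\sum_iw'(i)y_{i+h},\quad Q(h)=\sum_iw'(i)\norm{y_{i+h}}^2,\quad V(h)=Q(h)-\norm{B(h)}^2,
\]
and define $\bar B,\bar Q,\bar V$ in the same way from $v$. For every $x\in H$ we have $\sum_iw'(i)\norm{y_{i+h}-x}^2=V(h)+\norm{B(h)-x}^2$. As $T$ is nonexpansive, it follows that
\begin{equation}\label{zar}
\norm{B(h')-T^{h'-h}B(h)}^2\le V(h)-V(h')\qquad(h\le h').
\end{equation}
In particular, $V$ is nonincreasing. The same inequality holds for $\bar B$ and $\bar V$. These change by $O(1/L)$ when $h$ increases by $1$, hence
\begin{equation}\label{baillon}
\norm{T\bar B(h)-\bar B(h)}=O(L^{-1/2}).
\end{equation}

Apply Parseval's identity to the convolution of $i\mapsto w'(-i)-v(-i)$ with the $H\oplus\mathbb R$-valued sequence $(y_i,\norm{y_i}^2)_{0\le i<L+\ell}$, extended by zero. By \eqref{fourier},
\[
\sum_{|h|\le\ell}\Big(\norm{B(h)-\bar B(h)}^2+|Q(h)-\bar Q(h)|^2\Big)=O(\eta^2L).
\]
So there are $h_-\in[-\ell,-1]$ and $h_+\in[1,\ell]$ for which the summand is $O(\eta^{4/3})$. Consequently,
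\[
V(h_-)-V(h_+)=\bar V(h_-)-\bar V(h_+)+O(\eta^{2/3})=O(\eta^{2/3}).
\]
By \eqref{baillon}, the point $x=B(h_-)$ satisfies $\norm{Tx-x}=O(\eta^{1/2})$. By \eqref{zar}, $B(0)$ and $B(1)$ are within $O(\eta^{1/3})$ of $T^{|h_-|}x$ and $T^{|h_-|+1}x$, respectively. Therefore $\norm{B(1)-B(0)}=O(\eta^{1/3})$. Since also $0\le V(0)-V(1)=O(\eta^{2/3})$, we get $|Q(1)-Q(0)|=O(\eta^{1/3})$.
\end{proof}

\begin{proposition}\label{prop-hilbert}
Assume \eqref{normal} and $\lambda_n=1$ for all $n$, and put $r_n=\norm{x_n-u_{n-1}}$. Let $I=[m,m')$, with $m\ge1$ and $\alpha=a(I)\in(0,1]$, and let $\eta=\max\{1/|I|,\disc(a,I)\}$. Then $\rho_n\le r_m+2\alpha$ for $n\in I$, and
\[
r_{m'}^2\le\exp(-\alpha)\,r_m^2+O(\alpha^2+\alpha\eta^{1/3}).
\]
\end{proposition}
\begin{proof}
The first claim follows from \eqref{rho}. Since $u_n=x_n-a_nx_n$ and $x_{n+1}=Tu_n$, expanding the squares gives
\begin{align*}
r_{n+1}^2&=\norm{(x_{n+1}-x_n)+a_nx_n}^2\\
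&\le\norm{u_n-u_{n-1}}^2+a_n\big(\norm{x_{n+1}}^2-\norm{x_n}^2\big)+a_n^2,\\
\norm{u_n-u_{n-1}}^2&=\norm{(x_n-u_{n-1})-a_nx_n}^2\\
&\le r_n^2-a_n\big(r_n^2+\norm{x_n}^2-\norm{u_{n-1}}^2\big)+a_n^2.
\end{align*}
Thus $r_{n+1}^2\le(1-a_n)r_n^2+a_n\Delta_n+2a_n^2$, where
\[
\Delta_n=\norm{x_{n+1}}^2-2\norm{x_n}^2+\norm{u_{n-1}}^2\in[-2,2].
\]
All products of factors $1-a_n$ over subsets of $I$ lie in $[1-\alpha,1]$. Hence
\[
r_{m'}^2\le\exp(-\alpha)\,r_m^2+\sum_{n\in I}a_n\Delta_n+O(\alpha^2).
\]
Let $y_i=T^iu_{m-1}$. For $n=m+i\in I$, the points $u_{n-1},x_n,x_{n+1}$ are within $\alpha$ of $y_i,y_{i+1},y_{i+2}$, respectively. Lemma~\ref{lem-orbit}, applied with $w(i)=a_{m+i}/\alpha$ to the orbits of $y_0$ and $y_1$, gives $\sum_{n\in I}a_n\Delta_n=O(\alpha^2+\alpha\eta^{1/3})$.
\end{proof}

\begin{corollary}\label{cor-hilbert}
Assume (C1) and $\lambda_n=1$ for all $n$. Suppose that $\N$ is partitioned into consecutive intervals $I_k$ with $|I_k|\to\infty$, $0<a(I_k)\to0$ and $\disc(a,I_k)\to0$. Then $\norm{x_n-Tx_n}\le M\eps_n$, where $\eps_n\to0$ depends only on $(\beta_n)$, and the pair is Hilbert-admissible.
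\end{corollary}
\begin{proof}
Let $\alpha_k=1-\exp(-a(I_k))$ and $t_k=r_{\min I_k}^2\le1$. For large $k$, Proposition~\ref{prop-hilbert} gives $t_{k+1}\le(1-\alpha_k)t_k+\alpha_k\sigma_k$, where $\sigma_k\to0$ depends only on $(\beta_n)$. So $t_k$ is majorized by the solution of the corresponding equality with initial value $1$, which tends to $0$ by Lemma~\ref{lem-xu}. Now use the first claim of Proposition~\ref{prop-hilbert} and Lemma~\ref{lem-ar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-sidon}}

\emph{A Sidon set.} Fix a large $k_0$ and partition $\N$ into consecutive intervals $I_k=[L_k,L_{k+1})$ of length $k^{12}$, $k\ge k_0$. We choose recursively sets $S_k\subseteq I_k$ with $k$ elements.

Let $F$ consist of the numbers $iL_k+\sigma$, where $|i|\le4$ and $\sigma$ is a signed sum of at most three previously chosen elements, repetitions allowed. Then $|F|\le9(2k^2+1)^3$. As $k_0$ is large, Lemma~\ref{lem-random} applies with $q=k$, $\ell=k^{11}$, $h=4$. Put $S_k=L_k+D$ and $S=\bigcup_kS_k$. Then $\disc(1_S,I_k)=O(k^{-1/3})$.

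There is no integer relation $\sum_{s\in S}c_ss=0$ with $0<\sum|c_s|\le4$. Indeed, for the largest $k$ involved we would get $\sum_{s\in S_k}c_s(s-L_k)\in F$. In particular, $S$ is a Sidon set:
\begin{equation}\label{sidon}
s_1+s_3=s_2+s_4\ \text{ with }s_i\in S\quad\Longrightarrow\quad s_1\in\{s_2,s_4\}.
\end{equation}

\emph{The parameters.} Define increasing integers by $m_0=1$ and
\[
m_{t+1}=\begin{cases}\lceil(1+20/k^2)m_t\rceil&\text{if }t\in S_k,\\ m_t+1&\text{if }t\notin S.\end{cases}
\]
Let $\lambda_n=1$ if $n+1\in\{m_1,m_2,\dots\}$, and $\lambda_n=0$ otherwise. With $\Theta_k=(1+20/k^2)^k=\exp(20/k+O(k^{-3}))$, we have
\[
\Theta_km_{L_k}\le m_{L_{k+1}}\le\Theta_k(m_{L_k}+k^{12}).
\]
The product $\prod_{k_0\le i<k}\Theta_i$ is of order $k^{20}$ and $\sum k^{12-20}<\infty$. So $m_{L_k}/k^{20}$ stays between two positive constants.

Put $\tilde x_t=x_{m_t}$ and $\tilde a_t=1-m_t/m_{t+1}$. Since $\prod_{i=m_t}^n\beta_i=m_t/(n+1)$, in every Hadamard space we have
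\begin{align}
\tilde x_{t+1}&=T\big(\tilde a_tu+(1-\tilde a_t)\tilde x_t\big),\label{compressed}\\
d(x_n,\tilde x_t)&\le\tilde a_t\,d(u,\tilde x_t)\qquad(m_t\le n<m_{t+1}).\label{between}
\end{align}
Thus $(\tilde x_t)$ is a Tikhonov-Mann iteration with parameters $1-\tilde a_t$ and $1$. For $t\in I_k$, the number $\tilde a_t$ differs from $\frac{20}{k^2+20}1_S(t)$ by at most $1/m_t=O(k^{-20})$. Using \eqref{d2}, we obtain
\begin{equation}\label{tilde}
\tilde a(I_k)=\frac{20}k+O(k^{-3}),\qquad\disc(\tilde a,I_k)=O(k^{-1/3}),\qquad\sum_{t\notin S}\tilde a_t<\infty.
\end{equation}

\emph{Hilbert spaces.} Assume \eqref{normal} and apply Proposition~\ref{prop-hilbert} to $(\tilde x_t)$. For large $k$, the numbers $R_k=r_{L_k}^2$ satisfy
\[
kR_{k+1}\le(k-1)R_k+O(k^{-1/9}).
\]
Summing, we get $R_k=O(k^{-1/9})$. Hence $\norm{\tilde x_t-T\tilde x_t}=O(k^{-1/18})$ for $t\in I_k$. By \eqref{between}, the same estimate holds for $\rho_n$ when $m_{L_k}\le n<m_{L_{k+1}}$. Such $n$ are of order $k^{20}$, so $\rho_n=O(n^{-1/360})$. Lemma~\ref{lem-ar} gives admissibility.

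\emph{The cone.} Let $Y$ be the bipartite graph with vertices $P_n,Q_n$ $(n\in\Z)$ and with an edge of length $\pi/3$ between $P_n$ and $Q_{n+s}$ for all $n\in\Z$, $s\in S$. A $4$-cycle $P_nQ_mP_{n'}Q_{m'}$ would give
\[
(m-n)+(m'-n')=(m-n')+(m'-n)
\]
with all four terms in $S$, and then $n=n'$ or $m=m'$ by \eqref{sidon}. So every cycle has at least six edges, and $Y$ is CAT(1). Its cone is a two-dimensional Hadamard space.

Let $T$ be induced by the shift $P_n\mapsto P_{n+1}$, $Q_n\mapsto Q_{n+1}$. An edge and its image have no common vertex, so every point of $Y$ moves by at least $\pi/3$. By \eqref{displ}, $d(x,Tx)\ge d(x,o)$ for all $x$.

Let $u=1P_0$. Fix $r>0$ and put $z_t=rQ_t$, so that $z_{t+1}=Tz_t$. By \eqref{compressed} and the convexity of the distance,
\[
d(\tilde x_{t+1},z_{t+1})\le(1-\tilde a_t)d(\tilde x_t,z_t)+\tilde a_t\,d(u,z_t).
\]
Here $d(u,z_t)=\sqrt{r^2-r+1}$ for $t\in S$, and $d(u,z_t)\le r+1$ for all $t$. By \eqref{tilde} and Lemma~\ref{lem-xu}, $\limsup d(\tilde x_t,z_t)\le\sqrt{r^2-r+1}$. Together with \eqref{between}, this gives
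\[
\liminf_{n\to\infty}d(x_n,o)\ge r-\sqrt{r^2-r+1}.
\]
The right-hand side tends to $1/2$ as $r\to\infty$. \qed

\medskip
Note that \eqref{compressed} is itself a two-dimensional counterexample with $\lambda_n=1$.

\subsection{Proof of Theorem~\ref{thm-transfer}}

The main step is the following ergodic inequality.

\begin{proposition}\label{prop-ergodic}
Assume \eqref{normal}. Let $\kappa\ge1$ and let $w_j,\nu_j$ be finitely supported probability measures on $\N$, extended by zero to $\Z$, such that $w_j\le\kappa\nu_j$ and, as $j\to\infty$,
\[
\sum_{n\in\Z}|\nu_j(n+1)-\nu_j(n)|\to0,\qquad\max_m\Big|\sum_{n\le m}w_j(n)z^n\Big|\to0
\]
for every $z\ne1$ with $|z|=1$. Then, for every sequence $(y_j)$ in $X$,
\[
\liminf_{j\to\infty}\sum_nw_j(n)\,d^2(u,T^ny_j)\ge d^2(u,p).
\]
\end{proposition}
\begin{proof}
After passing to a subsequence along which the lower limit is attained, we may pass to further subsequences freely. We may also assume that $X$ is separable: replace it by the closure of a countable set that contains $u,p$ and all $y_j$ and is closed under $T$ and midpoints.

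Let $\Omega$ be the set of strongly convex $2$-Lipschitz functions $X\to[0,1]$. With the topology of pointwise convergence it is compact and metrizable, and it contains $f_{j,n}=d^2(\cdot,T^ny_j)$. Fix a dense sequence in $X$. The map $f\mapsto\min f$ is Borel, being an infimum over this sequence. So is $f\mapsto c(f)$, because by \eqref{growth} it is the limit, as $k\to\infty$, of the first term $x$ of the sequence with $f(x)<\min f+1/k$.

\emph{Step 1: an invariant measure.} We may assume that the measures
\[
\sum_n\nu_j(n)\,\delta_{(f_{j,n},f_{j,n+1})}
\]
converge weakly to a probability measure $\mu$ on $\Omega^2$. By the hypothesis on $\nu_j$, its two marginals are equal; call them $\mu_1$. Since $f_{j,n+1}\circ T\le f_{j,n}$, the measure $\mu$ is carried by the closed set $\{(f,f'):f'\circ T\le f\}$. By Lemma~\ref{lem-convex}.\eqref{cv1},
\[
\int d^2(Tc(f),c(f'))\,d\mu\le\int(\min f-\min f')\,d\mu=0.
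\]
Hence the image $\sigma$ of $\mu_1$ under $c$ is a $T$-invariant probability measure on $X$. Let $Z$ be its support. By separability, $\sigma(Z)=1$.

\emph{Step 2: a compact group.} For $q\in Z$ and $r>0$, invariance gives
\[
\sigma(B(T^nq,r))\ge\sigma(B(q,r))>0,
\]
where $B(q,r)$ is the open ball. Hence $T(Z)\subseteq Z$, and the orbit of $q$ is totally bounded. The continuous functions $d(Tq,Tq')\le d(q,q')$ have the same integral with respect to $\sigma\otimes\sigma$, so $T$ preserves distances on $Z$. A distance-preserving self-map of a compact metric space is onto. Thus $T$ maps each orbit closure in $Z$ onto itself, and so does every pointwise limit of its powers.

By Tychonoff's theorem, the pointwise closure $G$ of $\{(T|_Z)^n:n\in\Z\}$ is therefore a compact abelian group of isometries of $Z$. It is metrizable, since $Z$ is separable.

\emph{Step 3: independence.} We may assume that the measures
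\[
\sum_nw_j(n)\,\delta_{(T^n|_Z,\,f_{j,n})}
\]
converge weakly to a probability measure $\PP$ on $G\times\Omega$. We regard the coordinates $g,f$ as random variables. As $w_j\le\kappa\nu_j$, the law of $f$ is at most $\kappa\mu_1$. Therefore
\begin{equation}\label{inZ}
c(f)\in Z\quad\text{almost surely.}
\end{equation}

The function $h=f\circ g$ depends continuously on $(g,f)$, as an element of the compact space of $2$-Lipschitz functions $Z\to[0,1]$ with the pointwise topology. Let $\chi$ be a nontrivial character of $G$. Then $z=\chi(T|_Z)\ne1$. For $k\ge0$ and $q_1,\dots,q_k\in Z$, the sequence
\[
n\mapsto\prod_{i=1}^kf_{j,n}(T^nq_i)=\prod_{i=1}^kd^2(T^nq_i,T^ny_j)
\]
is nonincreasing and takes values in $[0,1]$. By summation by parts,
\[
\Big|\int\chi(g)\prod_{i=1}^kh(q_i)\,d\PP\Big|\le\lim_{j\to\infty}\max_m\Big|\sum_{n\le m}w_j(n)z^n\Big|=0.
\]
So the law of $(g,h)$ and the product of Haar measure with the law of $h$ give the same integral to every function $\chi(g)\prod_ih(q_i)$, including those with trivial $\chi$. By the Stone-Weierstrass theorem they coincide. Thus $g$ is Haar distributed and independent of $h$.

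\emph{Step 4: conclusion.} By \eqref{inZ}, the point $\xi=g^{-1}c(f)\in Z$ is defined almost surely. By \eqref{growth}, $h(q)\ge h(\xi)+d^2(q,\xi)$ for all $q\in Z$. Using a dense sequence in $Z$ as before, we see that $\xi$ is almost surely a Borel function of $h$. Hence $\xi$ is independent of $g$.

For $q\in Z$, let $F_q(x)=\int_Gd^2(x,g'q)\,dg'$, with respect to Haar measure. This function is strongly convex, and
\[
F_q(Tx)=\int_Gd^2(Tx,Tg'q)\,dg'\le F_q(x).
\]
By Lemma~\ref{lem-convex}.\eqref{cv2}, $F_q(u)\ge d^2(u,p)$. Using \eqref{growth} and independence, we conclude that
\begin{align*}
\lim_{j\to\infty}\sum_nw_j(n)\,d^2(u,T^ny_j)&=\int f(u)\,d\PP\ge\int d^2(u,g\xi)\,d\PP\\
&=\int F_\xi(u)\,d\PP\ge d^2(u,p).\qedhere
\end{align*}
\end{proof}

We now prove the theorem. The implication \eqref{t1}$\Rightarrow$\eqref{t2} is clear.

\medskip
\eqref{t2}$\Rightarrow$\eqref{t3}. Let $|z|=1$, $z\ne1$. Take $C=\mathbb C$, $Tx=zx$ and $x_0=u=1$. Then $x_n\to0$, so by (C5), $\zeta_m=\sup_{n\ge m}\max\{|x_n|,|u_n|\}$ tends to $0$. From \eqref{TM},
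\[
za_n=x_{n+1}-zx_n+za_nx_n-e_n(1-z)u_n.
\]
Multiply by $z^{-n-1}$ and sum over an interval $I$ with $a(I)+e(I)\le1$. The first two terms on the right telescope, and we get $|\sum_{n\in I}a_nz^{-n}|\le4\zeta_{\min I}$. This proves $(E)$.

\medskip
\eqref{t3}$\Rightarrow$\eqref{t1}. Assume \eqref{normal} and fix $\eps\in(0,1/2)$. Let $\theta$ be given by Lemma~\ref{lem-convex}.\eqref{cv3}, and let $\lambda_*>0$ be such that $\lambda_n\ge\lambda_*$ for large $n$. Choose $\delta>0$ with
\[
4\delta\le\min\Big\{\eps,\frac\theta8\Big\},\qquad2\delta\le\min\Big\{\frac{\eps\theta}4,\frac{\lambda_*\eps\theta^2}{64}\Big\}.
\]
By (C1) and (C5), a tail of $\N$ can be partitioned into consecutive intervals $I=[m,m')$ with $\delta\le a(I)\le2\delta$. For such an interval, put
\[
\Gamma=\sum_{n\in I}a_n\gamma(x_n),\qquad R=\lambda_*\sum_{n\in I}e_n\rho_{n+1}^2,\qquad R'=\eps\big(\rho_m+2a(I)-\rho_{m'}\big).
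\]
Both $R$ and $R'$ are nonnegative, the latter by \eqref{rho}. We claim that all but finitely many of the intervals satisfy
\begin{equation}\label{claim}
\Gamma-R-R'\le4\eps\,a(I).
\end{equation}

\emph{Case 1: $e(I)\le\eps$.} Suppose that there are infinitely many such intervals. We apply Proposition~\ref{prop-ergodic} along them, with $y=x_m$ and
\[
w(n)=\frac{a_{m+n}}{a(I)},\qquad\nu(n)=\frac{b_{m+n}}{b(I)}\qquad(0\le n<|I|).
\]
By $(C3^*)$, $w\le\kappa\nu$. The variation of $\nu$ is at most
\[
\frac1\delta\Big(2\sup_{n\ge m}b_n+\sum_{n\ge m}|b_{n+1}-b_n|\Big),
\]
which tends to $0$. As $a(I)+e(I)\le3\eps/2\le1$, the hypothesis on exponential sums follows from $(E)$. Hence eventually $\sum_nw(n)\gamma(T^nx_m)\le\eps$. Since $\gamma$ is $2$-Lipschitz, \eqref{shadow} gives $\Gamma\le4\eps\,a(I)$.

\emph{Case 2: $\rho_m\le\theta/2$.} By \eqref{rho}, $\rho_n\le\theta$ on $I$. Hence $\Gamma\le\eps\,a(I)$.

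\emph{Case 3: $e(I)>\eps$ and $\rho_m>\theta/2$.} If $\rho_{m'}\le\theta/4$, then $R'\ge\eps\theta/4\ge2\delta$. Otherwise \eqref{rho} gives $\rho_{n+1}\ge\theta/8$ for all $n\in I$, so $R\ge\lambda_*\eps\theta^2/64\ge2\delta$. Since $\Gamma\le a(I)\le2\delta$, \eqref{claim} follows.

\smallskip
Now sum \eqref{s1} over $I$, using $a_n\le2\delta$ and, by \eqref{s2}, $s_n\ge s_{m'}-2\delta$. For large $m$ we get
\[
s_{m'}\le s_m-a(I)s_{m'}+\eps\,a(I)+\Gamma-R.
\]
Let $\Phi_n=s_n+\eps\rho_n$. Add the identity $\eps\rho_{m'}=\eps\rho_m+2\eps\,a(I)-R'$, and use \eqref{claim} and $s_{m'}\ge\Phi_{m'}-\eps$. This gives
\[
(1+a(I))(\Phi_{m'}-8\eps)\le\Phi_m-8\eps.
\]
As $a(I)\ge\delta$, the upper limit of $\Phi_m$ along the left endpoints is at most $8\eps$. By \eqref{s2}, $\limsup s_n\le9\eps$. Since $\eps$ was arbitrary, $x_n\to p$. \qed

\subsection{Proof of Theorem~\ref{thm-sharp}}

\emph{The construction.} We define recursively integers $n_j$, subgroups $G_0\subseteq G_1\subseteq\cdots$ of $\ell_2$, each generated by finitely many orthogonal vectors, and a homomorphism $\varphi:\bigcup_jG_j\to\Z$. Let $n_0=0$ and $G_0=\Z v_0$, where $\norm{v_0}=\pi$ and $\varphi(v_0)=1$.

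At stage $j\ge1$, let $B_j$ be the maximum of $|\varphi|$ on the finite set $\{v\in G_{j-1}:\norm v<2\pi\}$. Apply Lemma~\ref{lem-random} with $h=40j^2$, $F=[-B_j,B_j]\cap\Z$, $\ell=q^{h+1}$ and $q$ large. We get $N_j>\max\{j,B_j\}$ and a set $D_j\subseteq[0,N_j)$ that has property \eqref{r2} of that lemma and satisfies $\disc(1_{D_j},[0,N_j))\le1/j$.

Next, choose an integer $K_j\ge2j^2$ so large that $L_j=jK_jN_j$ satisfies
\[
L_j\ge n_{j-1}+j,\qquad\omega_n\ge1+j(j+1)N_j\ \text{ for all }n\ge L_j.
\]
Put $n_j=L_j+K_jN_j$ and
\[
S_j=\{L_j+kN_j+s:0\le k<K_j,\ s\in D_j\}\subseteq[L_j,n_j).
\]
Finally, obtain $G_j$ by adjoining vectors $v_j$ and $v_{j,s}$ $(s\in D_j)$, orthogonal to each other and to $G_{j-1}$, with
\[
\norm{v_j}=\frac1{jK_j},\quad\varphi(v_j)=N_j,\qquad\norm{v_{j,s}}=\frac1j,\quad\varphi(v_{j,s})=s.
\]

\emph{The parameters.} Define
\[
a_n=1-\beta_n=\frac1{n+1}+\sum_{j\ge1}\frac j{|S_j|}1_{S_j}(n).
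\]
For $n\in S_j$ we have $n\ge2$ and $j/|S_j|\le j/K_j\le1/(2j)$. So $a_n\in[0,1]$ and (C5) holds. For such $n$ we also have $(n+1)j/|S_j|\le n_jj/K_j=j(j+1)N_j$. This proves \eqref{band}.

\emph{Hilbert spaces.} Cut $[n_{j-1},L_j)$ into intervals of lengths between $j$ and $2j$, and cut $[L_j,n_j)$ into $K_j$ intervals of length $N_j$. Along the resulting partition of $\N$ we have $|I|\to\infty$. We also have $|I|/\min I\to0$, because $n_{j-1}\ge(j-1)^3$ and $N_j/L_j=1/(jK_j)$. So both the sum and the discrepancy of $\frac1{n+1}$ on $I$ tend to $0$.

The remaining part of $a$ either vanishes on $I$, or has sum $j/K_j$ and discrepancy at most $1/j$ there. By \eqref{d1}, Corollary~\ref{cor-hilbert} applies and gives the first assertion.

\emph{The cone.} We claim that the nonzero elements of $\Lambda=\ker\varphi$ have norm at least $2\pi$. Suppose that $v\in\Lambda\setminus\{0\}$ and $\norm v<2\pi$, and let $j$ be minimal with $v\in G_j$. Then $j\ge1$. Write
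\[
v=v'+cv_j+\sum_{s\in D_j}c_sv_{j,s},\qquad v'\in G_{j-1}.
\]
By orthogonality, $|\varphi(v')|\le B_j$ and $\sum|c_s|\le\sum c_s^2<4\pi^2j^2<40j^2$. Since
\[
\varphi(v')+cN_j+\sum_{s\in D_j}c_ss=0,
\]
the choice of $D_j$ forces all $c_s$ to vanish. Then $|c|N_j\le B_j$, so $c=0$. This contradicts the minimality of $j$.

By Lemma~\ref{lem-torus}, $Y=\ell_2/\Lambda$ is a complete CAT(1) space, and translation by $v_0$ moves each of its points by exactly $\pi$. Let $T$ be the induced isometry of the cone over $Y$. Then $d(x,Tx)=2d(x,o)$ for all $x$, and $Fix(T)=\{o\}$. Let $x_0=u$ be the point at distance $1$ from $o$ over the class of $0$. All iterates lie in the closed unit ball about $o$.

If $\varphi(v)=i$, then $iv_0-v\in\Lambda$, and hence $d(u,T^iu)\le\norm v$. For $n=L_j+kN_j+s\in S_j$ we have $n-n_j=\varphi(v_{j,s}-(K_j-k)v_j)$. Therefore
\begin{equation}\label{return}
d(u,T^{n-n_j}u)\le\frac2j\qquad(n\in S_j).
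\end{equation}
Fix $j$ and put $t_n=d(x_n,T^{n-n_j}u)\le2$. By the convexity of the distance,
\[
t_{n+1}\le(1-a_n)t_n+a_n\,d(u,T^{n-n_j}u).
\]
The sum of the $a_n$ over $S_j$ is at least $j$, and their sum over $[L_j,n_j)\setminus S_j$ is at most $K_jN_j/L_j=1/j$. Iterating from $L_j$ to $n_j$ and using \eqref{return}, we get
\[
d(x_{n_j},u)=t_{n_j}\le2\exp(-j)+\frac2j+\frac2j.
\]
Thus $x_{n_j}\to u$ and $\limsup d(x_n,Tx_n)=2$. \qed

\end{document}
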